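# Cut-free soundness of free-variable tableaux modulo theories and rewrite rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonichon and Hermant translate closed tableaux with on-the-fly Skolemization into cut-free sequent proofs, in logic without equality. We extend their theorem to tableaux closed modulo equality and an arbitrary background theory. If the theory is convex, any rewrite rules on formulas may be added, which covers deduction modulo. If it is not convex, finitely many rules suffice to make the theorem fail for pre-inner Skolemization.

We also bound the number of sequent inferences in the size of the tableau, with subterms shared. The bound is doubly exponential for convex theories. Without rewrite rules, it is doubly exponential for every theory when Skolem symbols take variables as arguments, and triply exponential when they take arbitrary terms. Two exponentials are needed for prenex formulas with equality. With term arguments, three are needed modulo Presburger arithmetic and modulo the real field.

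## 1 Introduction

Free-variable tableaux postpone the choice of instances, and they record in Skolem terms what each existential witness depends on [11]. The sequent calculus asks for a fresh constant instead. Bonichon and Hermant [8] showed how to pass from the first discipline to the second without cuts, for inner Skolemization in pure first-order logic.

Provers seldom stay within pure logic. They close branches by congruence closure or by a decision procedure for arithmetic, and they unfold definitions by rewriting. The extension to rewriting, in the form of deduction modulo [10], is the next goal announced in [8]. Avoiding cuts is essential there, because a rewrite system need not admit cut elimination.

These extensions raise a new difficulty. A branch may be closed *because* $f(s)=f(t)$ follows from $s=t$, where $f$ is a Skolem symbol. Fresh constants satisfy no such law. Moreover, the equation $s=t$ may appear only after both witnesses have been chosen. In a non-convex theory it may never appear, and be just one case of a disjunction that the decision procedure handles internally.

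We prove that the translation exists for every background theory, and for every set of rewrite rules over a convex theory (Theorem 1). We then show that convexity cannot be weakened in the latter statement, and that each of our bounds has the right number of exponentials in the worst case (Theorem 2).

## 2 Free-Variable Tableaux Modulo

We work in first-order logic with equality, over a signature $\Sigma$. The *background theory* $\mathcal B$ is any set of $\Sigma$-sentences. Symbols of $\Sigma$ that do not occur in $\mathcal B$ are *uninterpreted*, and we assume an unlimited supply of them. Skolem symbols lie outside $\Sigma$. So do the *parameters*, which are the fresh constants of sequent proofs.

Let $\Delta$ be a finite set of sentences. A *model for* $\Delta$ is a model of $\mathcal B$ and of the **literals** that belong to $\Delta$. We call $\Delta$ *closed* if there is no model for it. For ground terms, $s\sim_\Delta t$ means that $s=t$ holds in every model for $\Delta$. The value of $t$ in the model under discussion is written $[t]$.

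Given a congruence $\sim$ on ground terms, we write $A\approx B$ if $B$ arises from $A$ by replacing its maximal ground terms with equivalent ones. This equivalence relation is preserved by taking corresponding immediate subformulas, and by instantiating corresponding quantifiers with equivalent terms. For $\sim_\Delta$ we write $\approx_\Delta$.

Following [17], $\mathcal B$ is *convex* if, whenever a conjunction of literals in its signature entails modulo $\mathcal B$ a nonempty finite disjunction of equations between variables, it entails one of these equations. The empty theory, equational theories and linear real arithmetic are convex. Presburger arithmetic and the theory of the real field are not.

Lastly, $\mathcal R$ is any set of *rewrite rules* $C(\bar z)\leadsto C'(\bar z)$ between $\Sigma$-formulas. We assume neither confluence nor termination.

A tableau is a finite tree rooted at a finite set $\Gamma$ of $\Sigma$-sentences. Each node keeps all the formulas of its parent. The $\alpha$- and $\beta$-rules are the usual ones, and the $\gamma$-rule instantiates with a fresh free variable. There are two more rules:

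$$
\frac{\delta_f(\bar t)}{D_f(\bar t,f(\bar t))}\ \delta
\qquad\qquad
\frac{A}{C'(\bar Z)}\ \mathcal R\quad(C\leadsto C'\text{ in }\mathcal R,\ \bar Z\text{ fresh}).
$$

Each Skolem symbol $f$ is attached to one formula $\delta_f(\bar y)$, of the form $\exists x\,B$ or $\neg\forall x\,B$, with free variables among $\bar y$. The formula $D_f(\bar y,x)$ is $B$ or $\neg B$ accordingly. We call $f(\bar t)$ the *$\delta$-term* of the inference. A tableau follows one of two regimes.

- **Variable arguments.** The list $\bar t$ consists of distinct free variables, and $\delta_f$ may contain Skolem symbols. This includes outer Skolemization [11] and the inner Skolemization of [13, 8]. It also includes pre-inner Skolemization [6], where formulas equal up to renaming share their symbol.
- **Term arguments.** The formula $\delta_f$ is a $\Sigma$-formula, and $\bar t$ is arbitrary. The $\varepsilon$-terms of [12] behave in this way over an $\varepsilon$-free root, if each is read as a symbol applied to the maximal terms without bound variables in its body.

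Let $\sigma$ be a ground substitution over $\Sigma$ and the Skolem symbols introduced in $T$. The pair $(T,\sigma)$ is a *closed tableau modulo $(\mathcal B,\mathcal R)$* if:

- $\sigma\Lambda$ is closed for every leaf $\Lambda$;
- $\sigma A\approx_{\sigma\Lambda}C(\sigma\bar Z)$ for every $\mathcal R$-inference at a node $\Lambda$.

Skolem symbols count as ordinary function symbols in both conditions. Closing on literals only is no real restriction. Two opposite compound formulas can be decomposed down to opposite literals in linearly many steps, applying $\delta$ before $\gamma$ at each quantifier.

The *support* of $(T,\sigma)$ is the set of subterms of the terms $\sigma t$, where $t$ is a free variable or a $\delta$-term of $T$. A *Skolem term* is a term headed by a Skolem symbol. We use three measures:

- $h$, the greatest number of inferences on a path of $T$;
- $p$, the number of terms in the support;
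- $m$, the number of Skolem terms in the support.

## 3 Sequent Calculus

The target calculus $\mathsf{GS3}(\mathcal B,\mathcal R)$ derives sequents $\Delta\vdash$, where $\Delta$ consists of sentences over $\Sigma$ and the parameters. It has no Skolem symbols and no cut rule.

Read from the root upwards, its $\alpha$-, $\beta$-, $\gamma$- and $\delta$-rules add the components of a formula and keep that formula. The $\gamma$-rule uses any ground term. The $\delta$-rule uses a parameter absent from its conclusion. Together with weakening and the axiom $\Delta,A,\neg A\vdash$, this is the calculus $\mathsf{GS3}$ of [8]. We add

$$
\frac{}{\Delta\vdash}\ \ (\Delta\text{ closed})
\qquad\qquad
\frac{\Delta,C'(\bar t)\vdash}{\Delta\vdash}\ \ (C\leadsto C'\text{ in }\mathcal R,\ A\in\Delta,\ A\approx_\Delta C(\bar t)).
$$

Proofs are trees, and we end a branch at its first axiom. The height of a proof is the greatest number of inferences on a path, axioms excluded. A proof of height $H$ thus has fewer than $2^{H+1}$ sequents.

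Weakenings can be removed at no cost. Rename parameters so that the parameter of each $\delta$-inference occurs only above that inference, and then keep all formulas. Axioms and side conditions survive the addition of formulas.

Suppose that equality occurs neither in $\Gamma$ nor in $\mathcal R$. If $\mathcal B=\mathcal R=\emptyset$, we are back to $\mathsf{GS3}$. For deduction modulo, let $\mathcal B$ consist of the equations and rewrite rules on terms, all read as equations. For each rule $P\to A$ on an atom, put $P\leadsto A$ and $\neg P\leadsto\neg A$ in $\mathcal R$. The tableau rule is then a narrowing step, as in [7], and the sequent rule is a contraction followed by a conversion. Our proofs therefore give cut-free proofs in the sequent calculus modulo of [10].

## 4 Soundness Proof

**Theorem 1 (Soundness modulo).** *Let $(T,\sigma)$ be a closed tableau modulo $(\mathcal B,\mathcal R)$, rooted at $\Gamma$. In each of the following cases, $\Gamma\vdash$ has a $\mathsf{GS3}(\mathcal B,\mathcal R)$ proof of at most the stated height.*

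1. *$\mathcal B$ is convex and $\mathcal R$ is arbitrary: height $h\,3^m$ with term arguments, and $h\,3^{hm}$ with variable arguments.*
2. *$\mathcal B$ is arbitrary, $\mathcal R=\emptyset$, and $T$ has term arguments: height $h\,(m^2+1)^{3^m}$.*
3. *$\mathcal B$ is arbitrary, $\mathcal R=\emptyset$, and $T$ has variable arguments: height $h\,(p+1)!$.*

All three translations are explicit. The first asks ground entailment questions about $\mathcal B$, and the other two never need to consult $\mathcal B$. Models serve only to check axioms and side conditions, which concern literals.

### 4.1 What Equality Breaks

Consider $\Gamma=\{\forall y\,(y=a\wedge\exists x\,P(y,x)),\ \neg P(a,a)\}$. Three inferences with inner Skolemization produce $Y=a$ and $P(Y,f(Y))$. Under $\sigma Y=f(a)$, the leaf contains

$$f(a)=a,\qquad P(f(a),f(f(a))),\qquad \neg P(a,a).$$

It is closed, since $f(f(a))=f(a)=a$.

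The last step of [8] replaces distinct Skolem terms by distinct constants, and this makes the leaf satisfiable. Giving both terms the same constant violates freshness.

A sequent proof uses $y:=d$ to obtain $d=a$ and $P(d,c)$, and then uses $y:=c$. The parameter $c$ was produced on behalf of $f(f(a))$, but it has to be used for the subterm $f(a)$.

### 4.2 Outline of the Translation

As in [8], we grow the sequent proof from its root and replay the tableau several times. Each replay, called a *pass*, gives provisional values to the Skolem terms. Between two passes, one Skolem term receives either a new witness or the value of an earlier term, and all later terms are reset. A lexicographic measure bounds the number of successive changes.

In a convex theory, the current sequent tells us which change to make. In general the right change depends on the model. We cannot split on an equation without a cut, so we try all changes one after the other on the same branch.

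### 4.3 Preliminary Definitions and Lemmas

The first lemma is the standard use of convexity [17].

**Lemma 1.** *Let $\mathcal B$ be convex, let $\Delta$ not be closed, and let $U$ be a finite set of ground terms. There is a model for $\Delta$ in which terms $u,v\in U$ are equal only if $u\sim_\Delta v$.*

*Proof.* Enlarge $U$ so that it contains the terms of the literals of $\Delta$ and is closed under subterms. Take a variable $x_u$ for each $u\in U$. Let $L$ consist of:

- the equations $x_u=x_v$ for $u\sim_\Delta v$;
- the equations $x_{g(\bar u)}=g(x_{\bar u})$ for $g(\bar u)\in U$ with $g$ a symbol of $\mathcal B$;
- the literals of $\Delta$ whose predicate is equality or a symbol of $\mathcal B$, with each argument $u$ replaced by $x_u$.

Every model for $\Delta$ satisfies $L$ under $x_u:=[u]$. So $L$ is satisfiable modulo $\mathcal B$, and it entails no $x_u=x_v$ with $u\not\sim_\Delta v$. By convexity, some solution of $L$ in a model of $\mathcal B$ falsifies all these equations at once.

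Interpret the remaining constants and function symbols so that $g(x_{\bar u})=x_{g(\bar u)}$. This is consistent because $\sim_\Delta$ is a congruence, and it gives $[u]=x_u$. Make the remaining predicates true exactly where a positive literal of $\Delta$ requires it. No negative literal fails, since otherwise $\Delta$ would be closed. ∎

**Lemma 2.** *A closed tableau with variable arguments yields a closed tableau with term arguments that has the same root, the same height, and at most $hm$ Skolem terms in its support.*

*Proof.* Before $\sigma$ is applied, every Skolem term in a node is the $\delta$-term of an earlier inference on its path. We may therefore use recursion on the least depth at which a symbol $f$ is introduced. Let $g_1(\bar y_1),\dots,g_q(\bar y_q)$ be the Skolem terms of $\delta_f(\bar y)$, and put

$$f^*(\bar y)=f'(\bar y,g_1^*(\bar y_1),\dots,g_q^*(\bar y_q)).$$

Here $f'$ is a new symbol, and $\delta_{f'}$ is $\delta_f$ with new variables in place of the $g_i(\bar y_i)$.

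Replace each $f$ by $f^*$ throughout $T$ and $\sigma$. The $\delta$-inferences become inferences with term arguments. Any interpretation of the new symbols induces one of the old symbols through $f:=f^*$. Hence closed leaves and entailed equations are preserved.

By induction along a path, the Skolem subterms of the image of a $\delta$-term are images of $\delta$-terms of that path. So each $f^*(\bar y)$ has at most $h$ Skolem subterms, and each of the $m$ old Skolem terms accounts for at most $h$ new ones. ∎

Until the end of Section 4.4, $T$ has term arguments and $\sigma$ has been applied to it. List the Skolem terms of the support as $\tau_1,\dots,\tau_m$, subterms first, and write $\tau_j=f_j(\bar t_j)$. Fix a default parameter $d$, which no $\delta$-inference will use. Two formulas have the same *shape* if they differ only in the arguments of their atoms.

**Definition 1 (State).** A *state* over a sequent $\Delta\vdash$ is a list of entries $(s_j,c_j,E_j)$, for $1\le j\le m$, where:

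- $s_j\in\{0,1,2\}$, and $c_j$ is a parameter;
- $E_j$ is either blank or a formula of $\Delta$ with the shape of $D_{f_j}$;
- $E_j$ is not blank if $s_j=1$.

The *initial entry* is $(0,d,\text{blank})$, and the *initial state* has only initial entries. A state defines a map $\rho$ on terms and formulas, which replaces each outermost Skolem term $\tau_j$ by $c_j$.

The list $\rho\bar t_j$ depends only on $c_1,\dots,c_{j-1}$. The map $\rho$ commutes with the instantiation of quantifiers, because Skolem terms contain no bound variables.

**Definition 2 (Pass).** A *pass* from a state extends an open leaf of the sequent proof while walking through $T$ from its root. Each formula occurrence $A$ of the current node has a *proxy* $A^\circ$ of the same shape in the current sequent. The formulas of $\Gamma$ are their own proxies.

- At an $\alpha$- or $\beta$-inference, apply the same rule to the proxy. At a $\gamma$-inference with term $t$, do so with $\rho t$. The added formulas are the new proxies. After a $\beta$-inference, both branches continue.
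- At an $\mathcal R$-inference from $A$ to $C'(\bar r)$, test whether $A^\circ\approx_\Delta C(\rho\bar r)$ for the current sequent $\Delta\vdash$. If so, add $C'(\rho\bar r)$ as the new proxy. If not, stop.
- At a $\delta$-inference with term $\tau_j$, take $E_j$ as the new proxy if it is not blank. If it is blank, apply the $\delta$-rule to the proxy of the premise with a new parameter $c$. Call the added formula $E$, and stop with *output* $(j,c,E)$.
- At a leaf, stop.

A pass uses only legal sequent rules, and it adds at most $h$ inferences to each path. It removes no formula, so every state remains a state afterwards.

**Definition 3 (Successor).** Fix a branch on which a pass from a state has stopped. A *successor* of that state changes one entry in one of the following ways, and makes all later entries initial.

- *Merge.* If $i<j$, $f_i=f_j$ and $s_j<2$, entry $j$ becomes $(2,c_i,E_i)$.
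- *Learn.* If the pass has output $(j,c,E)$, $f_i=f_j$ and $s_i=0$, entry $i$ becomes $(1,c,E)$.

There are at most $m(m-1)/2+m\le m^2$ successors. Each increases the word $s_1\cdots s_m$ lexicographically. Hence a chain of successors contains at most $3^m$ states.

**Definition 4 (Correct state).** Let $\sim$ be a congruence on ground terms without Skolem symbols. Indices $i,j$ are *twins* if $f_i=f_j$ and $\rho\bar t_i\sim\rho\bar t_j$ componentwise. A state is *correct for* $\sim$ if, for all $j$:

- (a) $E_j$ is blank or $E_j\approx D_{f_j}(\rho\bar t_j,c_j)$;
- (b) if $s_j=2$, then $(c_j,E_j)=(c_i,E_i)$ for some twin $i<j$.

The initial state is correct for every congruence, and correctness persists when the congruence grows. The conditions at $j$ involve only the entries up to $j$. So a successor of a correct state is correct as soon as its changed entry satisfies (a) and (b).

**Lemma 3 (Progress).** *Fix a branch of a pass from a state that is correct for $\sim$. Every proxy satisfies $A^\circ\approx\rho A$. If no successor is correct for $\sim$, then the pass has no output, and $c_i=c_j$ for all twins $i,j$.*

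*Proof.* The first claim holds at the root and is preserved by the $\alpha$-, $\beta$- and $\gamma$-steps. At an $\mathcal R$-step, the new proxy is exactly the image of the conclusion under $\rho$. At a $\delta$-step, the conclusion is $D_{f_j}(\bar t_j,\tau_j)$. Since $D_{f_j}$ is a $\Sigma$-formula, its image is $D_{f_j}(\rho\bar t_j,c_j)$, and (a) applies.

Suppose that the pass has output $(j,c,E)$. By the first claim, $E\approx D_{f_j}(\rho\bar t_j,c)$. As $E_j$ is blank, repeated use of (b) gives a twin $i\le j$ with $E_i$ blank and $s_i\ne2$. Then $s_i=0$ and $E\approx D_{f_i}(\rho\bar t_i,c)$. So learning at $i$ gives a correct successor.

Suppose next that $i<j$ are twins and $s_j<2$. The corresponding merge satisfies (b), and it inherits (a) from entry $i$. So if no successor is correct, every index $j$ with an earlier twin has $s_j=2$. By (b) and induction, every index then has the same parameter as its least twin. ∎

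**Lemma 4 (Transfer).** *Suppose that a state is correct for $\sim$ and that, on some branch, the pass from it stops at the node $\Lambda$ with no correct successor. Let $\Delta$ contain the proxies of $\Lambda$. Let $\mathfrak M$ be a model for $\Delta$ in which:*

- *$\sim$-equivalent terms are equal;*
- *members of the lists $\rho\bar t_j$ are equal only if they are $\sim$-equivalent.*

*Then $\mathfrak M$ expands to a model for $\Lambda$ in which $[t]=[\rho t]$ for every ground term $t$ whose Skolem subterms are among the $\tau_j$.*

*Proof.* Interpret the Skolem symbols so that $f_j([\rho\bar t_j])=[c_j]$ for all $j$. If two of these requirements concern the same symbol and the same tuple, then their indices are twins, and Lemma 3 shows that they agree. Induction on $t$ gives $[t]=[\rho t]$.

If $L$ is a literal of $\Lambda$, its proxy is a literal of $\Delta$, and is therefore true. Since $L^\circ\approx\rho L$, both $\rho L$ and $L$ are true. ∎

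### 4.4 Following the Successors

*Proof of Theorem 1, case 1.* By Lemma 2 we may assume term arguments. Start from $\Gamma\vdash$ and the initial state, and repeat the following on every open branch. Make a pass from the current state, and let $\Delta\vdash$ be the sequent at which it stops. If $\Delta$ is closed, we have an axiom. Otherwise, move to a successor that is correct for $\sim_\Delta$.

Sequents only grow, so the current state is always correct for the congruence of the current sequent. There are at most $3^m$ passes on a branch, which gives the bound. It remains to show that the required successor exists.

Assume that $\Delta$ is not closed and that no successor is correct. By Lemma 3, the pass stopped at a node $\Lambda$ that is a leaf or carries an $\mathcal R$-inference from some $A$ to $C'(\bar r)$. Let $U$ contain the members of all the lists $\rho\bar t_j$. In the second case, let it also contain the maximal ground terms of $\rho A$ and $C(\rho\bar r)$. Take the model given by Lemma 1, and expand it by Lemma 4 to a model for $\Lambda$.

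Leaves are closed, so $\Lambda$ is not a leaf. Thus $A\approx_\Lambda C(\bar r)$, and corresponding maximal ground terms $u,v$ of these two formulas satisfy

$$[\rho u]=[u]=[v]=[\rho v].$$

By the choice of the model, $\rho u\sim_\Delta\rho v$. Hence $A^\circ\approx_\Delta\rho A\approx_\Delta C(\rho\bar r)$, and the pass did not stop at $\Lambda$. This is a contradiction. ∎

*Proof of Theorem 1, case 2.* To *explore* a state, make a pass from it and then, on each resulting branch, explore all its successors in turn. Each of these explorations is carried out at every open leaf left by the preceding one.

Explore the initial state from $\Gamma\vdash$. Along any one branch, the explored states form a tree with at most $3^m$ levels and degree at most $m^2$. The branch therefore contains at most $(m^2+1)^{3^m}$ passes.

Let $\Delta\vdash$ be the last sequent of a branch, and suppose that $\mathfrak M$ is a model for $\Delta$. Let $\sim$ be equality of values in $\mathfrak M$. The initial state is correct for $\sim$. Following correct successors in the finite tree of this branch, we reach a correct state with no correct successor.

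Its pass has no output by Lemma 3. Since $\mathcal R=\emptyset$, it stopped at a leaf of $T$. Lemma 4 gives a model for that leaf, which is impossible. So $\Delta$ is closed. ∎

### 4.5 Variable Arguments

When the arguments of Skolem symbols are free variables, we control them through the $\gamma$-rule. We can then arrange that arguments with equal values are syntactically identical. This saves an exponential.

*Proof of Theorem 1, case 3.* Here we do not apply $\sigma$ to $T$. Each branch of the sequent proof carries a growing table $W$, initially empty, which maps pairs $(f,\bar u)$ to parameters.

*Passes.* Let $\theta$ assign ground terms without Skolem symbols to the free variables. The *$\theta$-image* of a formula replaces each $\delta$-term $f(\bar Y)$ by $W(f,\theta\bar Y)$, and each remaining free variable $X$ by $\theta X$. We maintain the following invariant: if $W(f,\bar u)$ is defined, then the image of $D_f(\bar y,f(\bar y))$ under $\bar y\mapsto\bar u$ is defined and belongs to the sequent.

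A *$\theta$-pass* walks through $T$ and keeps the $\theta$-image of the current node inside the sequent. It copies the $\alpha$-, $\beta$- and $\gamma$-inferences. At a $\delta$-inference with term $f(\bar Y)$, the invariant supplies the conclusion if $W(f,\theta\bar Y)$ is defined. Otherwise, the pass applies the $\delta$-rule with a new parameter and records that parameter as $W(f,\theta\bar Y)$. Every branch of a $\theta$-pass reaches a leaf of $T$ after at most $h$ inferences.

*Codes.* List the support as $v_1,\dots,v_p$, subterms first. A *code* is a word $w_1\cdots w_p$ with $w_j\in\{1,\dots,j-1\}\cup\{\circ,\bullet\}$. There are $(p+1)!$ codes. Writing $v_j=g(v_{i_1},\dots,v_{i_q})$, a code defines terms

$$
\hat v_j=\begin{cases}
\hat v_i&\text{if }w_j=i,\\
g(\hat v_{i_1},\dots,\hat v_{i_q})&\text{if }w_j\in\{\circ,\bullet\}\text{ and }g\in\Sigma,\\
d&\text{if }w_j=\circ\text{ and }g\notin\Sigma,\\
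W(g,\hat v_{i_1},\dots,\hat v_{i_q})&\text{if }w_j=\bullet\text{ and }g\notin\Sigma.
\end{cases}
$$

The code is *available* if all these terms are defined. It then stays available, with the same terms, as $W$ grows. Its assignment $\theta$ is given by $\theta X=\hat v_j$, where $v_j=\sigma X$.

On every branch, as long as some available code is unused, make the $\theta$-pass of such a code. The resulting tree has height at most $h\,(p+1)!$.

*Leaves.* Suppose that the last sequent $\Delta\vdash$ of a branch is not closed. Fix a model for $\Delta$, and use the final table $W$ of that branch. We define a code by recursion on $j$.

If $g\in\Sigma$, let $r_j=g(\hat v_{i_1},\dots,\hat v_{i_q})$. Otherwise, let $r_j$ be $W(g,\hat v_{i_1},\dots,\hat v_{i_q})$ when this is defined, and $d$ when it is not. If $[r_j]=[\hat v_i]$ for some $i<j$, put $w_j=i$. If not, choose $w_j\in\{\circ,\bullet\}$ so that $\hat v_j=r_j$.

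This code is available, and $[\hat v_j]=[r_j]$. By induction, two terms $\hat v_i,\hat v_j$ with the same value are identical. Also, $r_j$ depends only on $g$ and on the terms $\hat v_{i_1},\dots,\hat v_{i_q}$. We can therefore interpret the Skolem symbols so that $g([\hat v_{i_1}],\dots,[\hat v_{i_q}])=[r_j]$ for all $j$. By induction again, $[v_j]=[r_j]=[\hat v_j]$.

The pass of this code was made on our branch, and it reached a leaf $\Lambda$. For every free variable $X$ we have $[\theta X]=[\sigma X]$. If $f(\bar Y)$ occurs in $\Lambda$ and $v_j=\sigma f(\bar Y)$, then $W(f,\theta\bar Y)$ is defined and is $r_j$, so it has the value $[\sigma f(\bar Y)]$. The $\theta$-images of the literals of $\Lambda$ belong to $\Delta$. Hence we have a model for $\sigma\Lambda$, which is impossible. ∎

## 5 Limits of the Translation

**Theorem 2.**

1. *For every non-convex $\mathcal B$, there are a finite, terminating, non-overlapping $\mathcal R$ and a set $\Gamma$ with the following property. There is a closed tableau rooted at $\Gamma$ with pre-inner Skolemization, but $\Gamma\vdash$ has no $\mathsf{GS3}(\mathcal B,\mathcal R)$ proof.*
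2. *Let $\mathcal B=\mathcal R=\emptyset$. For each $k\ge1$, some set $\Gamma_k$ of prenex sentences with equality has a closed tableau with inner Skolemization, two leaves and $h,p=O(k)$. Every proof of $\Gamma_k\vdash$ has height at least $2^k$ and at least $2^{2^k}$ leaves.*
3. *Let $\mathcal R=\emptyset$, and let $\mathcal B$ be the theory of $(\mathbb Z,0,1,+,-,\le)$ or of $(\mathbb R,0,1,+,-,\cdot,\le)$. For each $k\ge1$, some $\Gamma_k$ has a closed tableau with term arguments, two leaves and $h,p=O(k)$. Every proof of $\Gamma_k\vdash$ has height at least $N=2^{2^{k-1}}$ and at least $2^N$ leaves.*

The tableaux of the first two parts belong to both regimes, and the sets $\Gamma_k$ have size polynomial in $k$.

We consider proofs without weakening. In all our examples negation applies to atoms only, so every axiom is a closed sequent.

In parts 2 and 3, the only disjunction lies in a formula $\forall\bar y\,(F\vee F)$, and we show that every axiom contains at least some number $N$ of instances of $F$. Every path then crosses at least $N$ binary inferences, so there are at least $2^N$ leaves. The repeated disjunct serves only to turn the bound on instances into a bound on leaves.

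### 5.1 Convexity Is Necessary

*Proof of Theorem 2, part 1.* Take a counterexample to convexity and name its variables by constants, adding equal copies where needed. We obtain a finite set $L$ of ground literals and distinct uninterpreted constants $a_1,b_1,\dots,a_r,b_r$. Modulo $\mathcal B$, the set $L$ entails $\bigvee_l a_l=b_l$, but it entails no single disjunct.

With uninterpreted predicates $P_l$ and $Q$, let $\Gamma=L\cup\{\forall y\exists x\,P_l(y,x):l\le r\}$, and take the rules

$$P_l(a_l,z)\leadsto Q(z),\qquad P_l(b_l,z)\leadsto\neg Q(z).$$

The tableau uses the $l$-th sentence twice, with the same Skolem symbol $f_l$, and it obtains $Q(f_l(a_l))$ and $\neg Q(f_l(b_l))$. These entail $a_l\ne b_l$ for every $l$, so its only leaf is closed.

A sequent derivation from $\Gamma\vdash$ has a single branch. Each atom $P_l(t,c)$ on it comes from its own $\delta$-inference, with parameter $c$. Rewriting this atom in a sequent $\Delta\vdash$ has one of two effects, each with some $s\sim_\Delta c$:

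- if $t\sim_\Delta a_l$, it may add $Q(s)$, and we then mark $c$ *positive*;
- if $t\sim_\Delta b_l$, it may add $\neg Q(s)$, and we then mark $c$ *negative*.

Suppose that no parameter carries both marks so far, and fix $l$. Take a model of $\mathcal B\cup L$ with $a_l\ne b_l$. Make every $P_i$ always true, and let $Q$ hold of $[a_l]$ only. Give the value $[a_l]$ to the positive parameters and $[b_l]$ to all others.

The literals on the branch are true, by induction on their order of appearance: when $Q(s)$ or $\neg Q(s)$ is added, the earlier literals force $[s]=[c]$. So the current $\Delta$ is not closed, and $a_l\not\sim_\Delta b_l$.

This holds for every $l$. The next inference therefore cannot give any parameter its second mark, which would require $a_l\sim_\Delta t\sim_\Delta b_l$. By induction, no axiom is ever reached. ∎

### 5.2 Two Exponentials from Equality

*Proof of Theorem 2, part 2.* Take variables $\bar x=x_1,\dots,x_k$ and $\bar z=z_1,\dots,z_k$. Put $u_0=b$, and $u_j=g_j(x_1,\dots,x_{j-1},z_j)$ for $1\le j\le k$. For $0\le i\le k$, consider the Horn clause

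$$K_i:\qquad \bigwedge_{j=1}^k e(u_j,x_j)=b\ \wedge\ \bigwedge_{j>i}x_j=z_j\ \ \Rightarrow\ \ u_i=a.$$

We encode these clauses by equations, in the manner of [9]. Write the premises of $K_i$ as $\bar\ell_i=\bar r_i$, and put

$$F=\bigwedge_{i=0}^k\big(q_i(\bar x,\bar z,\bar\ell_i)=u_i\ \wedge\ q_i(\bar x,\bar z,\bar r_i)=a\big).$$

Then $F$ implies every $K_i$. Let

$$\Gamma_k=\{a\ne b,\quad\forall y\exists x\ e(y,x)=b,\quad\forall\bar x\forall\bar z\,(F\vee F)\}.$$

*The tableau.* Use the second sentence $k$ times, to obtain $e(Y_j,f_j(Y_j))=b$. Use the third once, and decompose it completely. Define recursively

$$\sigma Z_j=f_j(a),\qquad \sigma Y_j=g_j(\sigma X_1,\dots,\sigma X_{j-1},\sigma Z_j),\qquad\sigma X_j=f_j(\sigma Y_j).$$

In a model for either leaf, all the premises $e(u_j,x_j)=b$ hold. The conclusion $u_i=a$ of $K_i$ gives $x_i=z_i$ by congruence under $f_i$. So $K_k,\dots,K_0$ apply in turn, and they yield $b=a$. Both leaves are therefore closed, with $h=O(k)$ and $p=3k+1$.

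*The lower bound.* Suppose that a sequent $\Delta\vdash$ of a derivation contains fewer than $2^k$ instances of $F$. We build a model for $\Delta$.

Consider the lists substituted for $\bar x$ in these instances, and let $I$ be the set of those that consist of parameters only. We regard them as words. The domain consists of $a$, $b$, the parameters, and a copy $c'$ of each parameter $c$. Define:

- $e(v,x)=b$ if $x$ is a parameter and $v\ne x'$;
- $g_j(x_1,\dots,x_{j-1},z)=z'$ if $z$ is a parameter and fewer than $2^{k-j}$ words of $I$ begin with $x_1\cdots x_{j-1}$ followed by a letter other than $z$;
- $q_i(\bar x,\bar z,\bar v)=u_i$ if $\bar v=\bar\ell_i$, with $u_i$ and $\bar\ell_i$ evaluated at $\bar x,\bar z$.

The constants $a,b$ and the parameters denote themselves. In all remaining cases, function symbols take the value $a$.

No function returns a parameter, and a function returns $c'$ only if $c$ is among its arguments. So the only term with value $c$ is $c$, and a term with value $c'$ contains $c$. Each literal $e(t,c)=b$ produced by a $\delta$-inference is thus true, because $c$ does not occur in $t$.

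By the definition of the $q_i$, an instance of $F$ is true if the corresponding instances of all the $K_i$ are true. Fix an instance of $F$ in $\Delta$, and assume the premises of $K_i$. All the $x_j$ are then parameters, so $\bar x\in I$.

Whenever $z_j=x_j$, the premise $e(u_j,x_j)=b$ excludes $u_j=x_j'$, so $u_j=a$. By the definition of $g_j$, at least $2^{k-j}$ words of $I$ then first differ from $\bar x$ at position $j$. This applies to every $j>i$. Counting $\bar x$ itself, at least

$$1+\sum_{j>i}2^{k-j}=2^{k-i}$$

words of $I$ begin with $x_1\cdots x_i$.

For $i=0$ this contradicts $|I|<2^k$, so the premises of $K_0$ fail. Let $i\ge1$. If $z_i=x_i$, we have already seen that $u_i=a$. If $z_i\ne x_i$, these $2^{k-i}$ words give $u_i=a$ by the definition of $g_i$. So every $K_i$ holds, and $\Delta$ is not closed. ∎

### 5.3 Three Exponentials from Arithmetic

In the last example, each instance of $F$ offers $k$ witnesses. One of them is useful, and the theory does not reveal which. The following lemma counts the instances that this forces.

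**Lemma 5.** *Let $I$ be a set of fewer than $2^{2^{k-1}}$ words of length $k\ge1$. Let $H(w)$, for $w\in I$, be pairwise disjoint sets of letters with $w_k\notin H(w)$. There are a map $\iota:I\to\{1,\dots,k\}$ and a set $V$ of nonempty words such that, for $w\in I$ and $i=\iota(w)$,*

$$w_1\cdots w_i\notin V\qquad\text{and}\qquad w_1\cdots w_{i-1}c\in V\ \text{ for all }c\in H(w).$$

*Proof.* We use induction on $k$. If $k=1$, there is at most one word $w$, and $V=H(w)$ works.

Let $k>1$ and $n=2^{2^{k-2}}$, so that $|I|<n^2$. Call a letter *heavy* if at least $n$ words of $I$ begin with it. There are fewer than $n$ heavy letters. Let the one-letter words of $V$ be the letters that are not heavy. If $w_1$ is heavy and $H(w)$ contains no heavy letter, put $\iota(w)=1$.

For each letter $x$, fewer than $n$ of the remaining words begin with $x$. This is clear if $x$ is not heavy. If $x$ is heavy, each such word $w$ has a heavy letter in $H(w)$, and these sets are disjoint.

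Apply the induction hypothesis to the tails of these words, with the same sets $H(w)$. Add $1$ to the resulting indices, prefix the resulting words with $x$, and put them in $V$. Different letters $x$ do not interfere. ∎

*Proof of Theorem 2, part 3.* We first choose terms $b_1(\bar y),\dots,b_k(\bar y)$, where $\bar y=y_1,\dots,y_k$, and a conjunction of literals $G(\bar y)$ that entails $\bigvee_i b_i(\bar y)=0$ modulo $\mathcal B$. The symbols $e$, $g_i$ and $P_i$ below are uninterpreted.

- Over $\mathbb Z$, let $b_i=g_i(\bar y,e(\bar y))$, and let $G$ be $1\le e(\bar y)\wedge e(\bar y)\le k\wedge\bigwedge_i g_i(\bar y,i)=0$.
- Over $\mathbb R$, let $b_i=g_i(\bar y)$, and let $G$ be $b_1\cdots b_k=0$.

Write $y_{<i}$ for $y_1,\dots,y_{i-1}$. Let $\Gamma_k=\{\forall\bar y\,(F\vee F)\}$, where

$$F=G(\bar y)\wedge\bigwedge_{i=1}^k\Big(\exists x\,P_i(y_{<i},b_i(\bar y),x)\ \wedge\ \neg P_i(y_{<i},b_i(\bar y),y_i)\Big).$$

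*The tableau.* Decompose the sentence once, with $\delta_{f_i}(y_{<i},v)=\exists x\,P_i(y_{<i},v,x)$. Put $\sigma Y_i=f_i(\sigma Y_{<i},0)$. With $\bar t=\sigma\bar Y$, each leaf contains

$$P_i\big(t_{<i},b_i(\bar t),f_i(t_{<i},b_i(\bar t))\big)\qquad\text{and}\qquad\neg P_i\big(t_{<i},b_i(\bar t),f_i(t_{<i},0)\big).$$

These entail $b_i(\bar t)\ne0$ for every $i$, which contradicts $G(\bar t)$. So the tableau is closed, with $h,p=O(k)$.

*The lower bound.* Suppose that a sequent $\Delta\vdash$ of a derivation contains fewer than $2^{2^{k-1}}$ instances $F(\bar t)$. Let $\Pi$ be its set of parameters. The terms $\bar t$ may contain $e$ and the $g_i$, so we must classify them before we interpret these symbols. To this end we choose a model of $\mathcal B$, a substructure $\mathfrak A$, a nonzero element $\epsilon$ of $\mathfrak A$, and a map $\kappa$ on $\mathfrak A$.

- Over $\mathbb Z$, take $\mathfrak A=\mathbb Q^\Pi\times\mathbb Z$ with the lexicographic order. This is a $\mathbb Z$-group, hence a model of $\mathcal B$. The parameters denote the unit vectors of $\mathbb Q^\Pi\times\{0\}$. The element $\epsilon=(0,1)$ is the value of $1$, and $\kappa$ is the projection onto $\mathbb Q^\Pi$.
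- Over $\mathbb R$, take the real field, and let $\epsilon$ and the parameters denote algebraically independent numbers. Let $\mathfrak A=\mathbb Z[\Pi,\epsilon]$, and let $\kappa:\mathfrak A\to\mathbb Z[\Pi]$ substitute $0$ for $\epsilon$.

All uninterpreted constants and function symbols of $\Sigma$ will take their values in $\mathbb Z\epsilon$, where $\kappa$ vanishes. The map $\kappa$ respects the operations of the theory. Hence, for every ground term $t$ over $\Sigma\cup\Pi$, the value $[t]$ lies in $\mathfrak A$, and $\kappa([t])$ does not depend on how those symbols are interpreted. We write it $\kappa(t)$. If a parameter $c$ does not occur in $t$, then $\kappa(t)\ne\kappa(c)$.

Let $I$ be the set of words $\kappa(\bar t)$ with $F(\bar t)\in\Delta$. For $w\in I$, let $H(w)$ consist of the letters $\kappa(c)$ such that $c$ was introduced by a $\delta$-inference on a conjunct of some $F(\bar t)$ with $\kappa(\bar t)=w$.

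Each parameter is introduced at most once on the branch, and the conjunct determines $\bar t$. So the sets $H(w)$ are disjoint. By freshness, $H(w)$ contains no letter of $w$. Take $\iota$ and $V$ from Lemma 5, and choose distinct positive integers $\nu(w)$ for $w\in I$.

For each tuple $\bar v$ of $\mathfrak A$ with $\kappa(\bar v)=w\in I$, we make $G(\bar v)$ true and arrange that

$$b_i(\bar v)=0\ \text{ if }i=\iota(w),\qquad\qquad b_i(\bar v)=\nu(w)\epsilon\ \text{ otherwise.}$$

Over $\mathbb R$, this is the definition of $g_i(\bar v)$. Over $\mathbb Z$, put $e(\bar v)=\iota(w)$, $g_i(\bar v,i)=0$, and $g_i(\bar v,j)=\nu(w)\epsilon$ for $j\ne i$. All unspecified function values are $0$. On $\mathfrak A$, define the predicates so that

$$
\begin{aligned}
P_i(v_{<i},0,x)&\iff\kappa(v_1)\cdots\kappa(v_{i-1})\kappa(x)\in V,\\
P_i(v_{<i},\nu(w)\epsilon,x)&\iff\kappa(x)\ne w_i.
\end{aligned}
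$$

Besides conjuncts of $G(\bar t)$, the literals of $\Delta$ have the forms $P_i(t_{<i},b_i(\bar t),c)$ and $\neg P_i(t_{<i},b_i(\bar t),t_i)$, where $\kappa(\bar t)=w\in I$ and $\kappa(c)\in H(w)$. For $i=\iota(w)$, they are true by Lemma 5. For the other indices, they are true because $\kappa(c)\ne w_i=\kappa(t_i)$. So $\Delta$ is not closed. ∎

## 6 Related Work and Conclusion

The theorem we extend, and the idea of replaying a tableau above a newly created witness, are due to Bonichon and Hermant [8]. Stenz, Ahrendt and Beckert [20] had earlier translated search-oriented tableaux into interaction-oriented ones. The closest later work is the generic strategy of Rosain, Bonichon, Cailler and Hermant [18], which handles pre-inner Skolemization and can be extended by user-defined rules. Rosain and Cailler [19] certify tableaux through a formalized semantic argument instead. Hermant [14] proved a Skolem theorem for the cut-free sequent calculus modulo, in the course of translating resolution proofs. To our knowledge, none of these works treats congruence on Skolem symbols modulo an arbitrary theory, identifies the role of convexity, or gives the bounds above.

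Baaz, Hetzl and Weller [5] proved exponential upper and lower bounds for removing structural Skolemization from cut-free proofs without equality. Komara [15] obtains a linear bound, also without equality, in a target calculus with Henkin constants. Part 2 of Theorem 2 shows that closure modulo equality costs two exponentials even on prenex formulas. Miyamoto and Moser [16] bound Herbrand complexity in the $\varepsilon$-calculus with equality, where case distinctions on equations are available.

Non-elementary speed-ups have been reported for liberalized quantifier rules [4, 3], and [8] attributes such a speed-up to inner Skolemization. We use none of these statements, and Theorem 1 excludes such a speed-up over $\mathsf{GS3}$ for the rules of Section 2. Rules such as $\delta^*$ [4], whose Skolem terms omit some free variables of the formula, fall outside our two regimes.

Several of our tools are borrowed. Resetting later terms after a correction comes from the $\varepsilon$-substitution method [1]. Treating function terms as constants subject to congruence conditions is Ackermann's reduction [2]. The contrast between propagating equations in a convex theory and trying every case otherwise is that of Nelson and Oppen [17]. The encoding of Horn clauses by equations follows Claessen and Smallbone [9].

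Theorem 1 supplies the soundness step of the approach to cut admissibility proposed in [8]. Over a convex theory, and for any rewrite system, cut is admissible as soon as every sequent provable with cuts has a closed tableau.

Two quantitative questions remain. We have proved the triply exponential lower bound for two non-convex theories, and we have not determined all the theories for which it holds. We also do not know whether the factorial in case 3 of Theorem 1 can be lowered to $2^{O(p)}$.

## References

1. Ackermann, W.: Zur Widerspruchsfreiheit der Zahlentheorie. Math. Ann. 117 (1940)
2. Ackermann, W.: Solvable Cases of the Decision Problem. North-Holland (1954)
3. Aguilera, J.P., Baaz, M.: Unsound inferences make proofs shorter. J. Symb. Log. 84 (2019)
4. Baaz, M., Fermüller, C.G.: Non-elementary speedups between different versions of tableaux. TABLEAUX (1995)
5. Baaz, M., Hetzl, S., Weller, D.: On the complexity of proof deskolemization. J. Symb. Log. 77 (2012)
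6. Beckert, B., Hähnle, R., Schmitt, P.H.: The even more liberalized δ-rule in free variable semantic tableaux. Kurt Gödel Colloquium (1993)
7. Bonichon, R.: TaMeD: a tableau method for deduction modulo. IJCAR (2004)
8. Bonichon, R., Hermant, O.: A syntactic soundness proof for free-variable tableaux with on-the-fly Skolemization. arXiv preprint (2015)
9. Claessen, K., Smallbone, N.: Efficient encodings of first-order Horn formulas in equational logic. IJCAR (2018)
10. Dowek, G., Hardin, T., Kirchner, C.: Theorem proving modulo. J. Autom. Reason. 31 (2003)
11. Fitting, M.: First-Order Logic and Automated Theorem Proving, 2nd edn. Springer (1996)
12. Giese, M., Ahrendt, W.: Hilbert's ε-terms in automated theorem proving. TABLEAUX (1999)
13. Hähnle, R., Schmitt, P.H.: The liberalized δ-rule in free variable semantic tableaux. J. Autom. Reason. 13 (1994)
14. Hermant, O.: Resolution is cut-free. J. Autom. Reason. 44 (2010)
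15. Komara, J.: Efficient elimination of Skolem functions in LKʰ. arXiv:1909.01697
16. Miyamoto, K., Moser, G.: The epsilon calculus with equality and Herbrand complexity. arXiv:1904.11304
17. Nelson, G., Oppen, D.C.: Simplification by cooperating decision procedures. ACM Trans. Program. Lang. Syst. 1 (1979)
18. Rosain, J., Bonichon, R., Cailler, J., Hermant, O.: A generic deskolemization strategy. LPAR (2024)
19. Rosain, J., Cailler, J.: TableauxRocq: a deep embedding of free-variable tableaux in Rocq. arXiv:2605.16952
20. Stenz, G., Ahrendt, W., Beckert, B.: Proof transformations from search-oriented into interaction-oriented tableau calculi. J. Univers. Comput. Sci. 5 (1999)
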